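# On the Query Complexity of Distributed Knowledge: Tight Bounds for S5 and a Dichotomy above KD4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_i,K_j,K_m$ be the knowledge operators of three agents on $n$ states. We ask how many values of these operators must be inspected to decide whether $m$ has the distributed knowledge of $i$ and $j$. The best known test inspects $3n$ values and takes time $O(n^2)$. (1) For S5 knowledge, the deterministic answer is $3\log_2 n+O(1)$, and the problem can be decided in time $O(n\log n)$. For KD45 belief, it is exactly $3n$. (2) For S5 and randomized algorithms with error $1/4$, the answer is $(2+o(1))\log_2 n$. (3) For S5 with all events chosen in advance, it is exactly $3(n-1)$ without randomness and $\Theta(\log^2 n)$ with randomness. (4) For every normal extension of KD4 with a finite frame in which some state has at least two successors, the deterministic and randomized answers are either both $\Theta(\log n)$ or both $\Theta(n)$. A condition on the clusters of the frames determines which case holds.

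## 1. Introduction

The knowledge of an agent over a finite set $W$ of states can be described by an accessibility relation $R\subseteq W^2$ or by the operator $K(E)=\{\omega\mid R(\omega)\subseteq E\}$ on events. The *distributed knowledge* $D_{\{i,j\}}$ of two agents is the operator of the relation $R_i\cap R_j$ [FHMV95].

Quintero, Pinzón, Ramírez and Valencia [QPRV22] identified $D_{\{i,j\}}$ with the meet of $K_i$ and $K_j$ in the lattice of join-endomorphisms of $(\mathcal P(W),\supseteq)$. They deduced that the equation $K_m=D_{\{i,j\}}$ need only be checked at the $n=|W|$ join-irreducible events. Thus $3n$ of the $3\cdot 2^n$ values of the operators settle the matter, in time $O(n^2)$. They also gave an almost linear algorithm for S5 knowledge, but that algorithm must be given the agents' partitions.

### 1.1. Inspecting Knowledge Operators

We study the following question: *when only the operators are available, how many of their values are needed to decide whether $K_m=D_{\{i,j\}}$?*

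A join-endomorphism of a powerset can take arbitrary values on the join-irreducible elements, so $3n$ looks like the natural answer. It is the exact answer for belief. Even for S5, no fixed list of fewer than $3(n-1)$ values works. Yet for S5 the number drops exponentially once each event may depend on earlier answers, or may be chosen at random.

### 1.2. Which Notions of Knowledge Are Easy

One might attribute this drop to the truth of knowledge or to introspection. Neither suffices, since S4 and KD45 both need linearly many values. We locate the boundary among all logics of consistent, positively introspective agents, that is, all normal extensions of KD4. Apart from the degenerate logics in which each state has a single successor, only logarithmic and linear growth occur.

### 1.3. Main Results and Organization

Throughout, $\log$ is to base 2, $\ell=\lceil\log n\rceil$, and randomized algorithms may err with probability $1/4$.

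1. For S5 we prove the following bounds on the number of evaluations (Sections 3 and 4).

   | | deterministic | randomized |
   |---|---|---|
   | adaptive | between $3\ell-3$ and $3\ell$ | between $2\log n-2\log\log n-O(1)$ and $2\ell+3$ |
   | non-adaptive | exactly $3(n-1)$ | $\Theta(\log^2 n)$ |

2. For S5 operators we reduce the running time from $O(n^2)$ to $O(n\log n)$ (Theorem 3.2).

3. For every normal extension of KD4 with a finite frame in which some state has at least two successors, the adaptive complexity is $\Theta(\log n)$ if its finite frames are *tame* (Definition 6.1), and $\Theta(n)$ otherwise. This holds with and without randomness (Theorem 6.2).

**Other Results.** The dichotomy uses a lower bound of independent interest: deciding whether a permutation of $N$ points has a fixed point takes $\Omega(\log N)$ randomized queries for images and preimages of sets (Section 5). We also list the five obstructions to tameness above S4, classify the fifteen logics of the modal cube, and show that the dichotomy fails for general classes of frames.

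## 2. Notation, Definitions and Elementary Facts

A *frame* is a finite set with a binary relation $R$. We say that $\omega$ *sees* the states of $R(\omega)$, which are its *successors*. The frames of S5 are the equivalences, whose classes we call *blocks*. The frames of S4 are the preorders. The frames of KD4 are those that are transitive and *serial*, meaning that every state has a successor. KD45 adds the Euclidean property.

It is convenient to work with the dual of $K$,
$$\Diamond E=W\setminus K(W\setminus E)=\{\omega\mid R(\omega)\cap E\ne\emptyset\}.$$
An evaluation of $K$ amounts to an evaluation of $\Diamond$, and the operator $\Diamond$ determines $R$.

**Problem 2.1.** Fix a class $\mathcal C$ of frames, and let $W=\{0,\dots,n-1\}$ with $n\ge2$. The input is a hidden triple $(R_i,R_j,R_m)$ of relations on $W$, each in $\mathcal C$. A *query* names an agent $a$ and an event $E$, and returns $\Diamond_aE$. Decide whether $R_m=R_i\cap R_j$.

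The cost of an algorithm is its worst-case number of queries. An algorithm is *non-adaptive* if its queries do not depend on the answers. Algorithms are adaptive unless stated otherwise. An event *distinguishes* two relations if their operators $\Diamond$ differ on it.

**Lemma 2.2.** *Let $R\in\mathcal C$, and let $R^{(1)},\dots,R^{(s)}\in\mathcal C$ be relations on $W$ different from $R$. If each event distinguishes at most two of them from $R$, then every randomized algorithm makes at least $s/4$ queries.*

*Proof.* The algorithm accepts $(R,R,R)$ with probability at least $3/4$, and $(R,R,R^{(k)})$ with probability at most $1/4$. With the same coins, the two runs coincide unless some query distinguishes $R^{(k)}$ from $R$. So the run on $(R,R,R)$ contains such a query with probability at least $1/2$. Summing over $k$ shows that the cost $q$ satisfies $2q\ge s/2$. ∎

**Proposition 2.3.** *If $\mathcal C$ contains all KD45 frames, the deterministic complexity is exactly $3n$, and the randomized complexity is at least $n/4$.*

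*Proof.* The $3n$ singleton queries determine the input; this is the test of [QPRV22]. For the lower bounds, let $R=W^2$ and $R^{(\omega)}=W\times(W\setminus\{\omega\})$. These are KD45 frames, and only $\{\omega\}$ distinguishes them. Replacing any one entry of $(R,R,R)$ by $R^{(\omega)}$ gives a no-instance. A deterministic algorithm must therefore ask every agent about every singleton. The randomized bound follows from Lemma 2.2. ∎

We also need a standard fact from group testing [KS64], applied to all states at once as in [AL21].

**Lemma 2.4.** *Let $U\subseteq W$ and $c\ge1$. With $O(c^2\log n)$ queries to a relation $R$, one can find all states $\omega$ with $|R(\omega)\cap U|\le c$, together with their sets $R(\omega)\cap U$.*

*Proof.* There is a family $\mathcal F$ of $O(c^2\log n)$ subsets of $U$ such that, whenever $|A|\le c$ and $x\in U\setminus A$, some member contains $x$ and misses $A$. Random sets of density $1/(c+1)$ provide one, by a union bound.

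Query all members of $\mathcal F$. For each $\omega$, remove from $U$ every $F\in\mathcal F$ with $\omega\notin\Diamond F$. The remainder contains $R(\omega)\cap U$, and equals it if $|R(\omega)\cap U|\le c$. In particular, the remainder has at most $c$ elements exactly when $R(\omega)\cap U$ does. ∎

## 3. Deterministic Algorithms for S5

### 3.1. Adaptive Queries

A query to an equivalence tells each state whether its block meets the event. Each block thus behaves like a shared channel, and we can run the binary countdown protocol for such channels [MW79] in all blocks simultaneously.

Write the states with $\ell$ bits, most significant first. Let $Z_t$ be the set of states whose $t$-th bit is 0.

**Algorithm 1.**

1. Set $C\leftarrow W$.
2. For $t=1,\dots,\ell$:
   - set $E\leftarrow C\cap Z_t$ and query $S\leftarrow\Diamond E$;
   - for each $\omega$, set the $t$-th bit of $\mathrm{name}(\omega)$ to 0 if $\omega\in S$, and to 1 otherwise;
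   - set $C\leftarrow E\cup(C\setminus S)$.

**Lemma 3.1.** *If $R$ is an equivalence, Algorithm 1 computes $\mathrm{name}(\omega)=\min R(\omega)$ for all $\omega$ with $\ell$ queries. More generally, if $U$ is a known set and $R\cap U^2$ is symmetric and transitive, then $\ell+1$ queries determine $R\cap U^2$.*

*Proof.* Fix a block $B$. We claim that after round $t$, the set $C\cap B$ consists of the states of $B$ that agree with $\min B$ on the first $t$ bits. Suppose this holds after round $t-1$. Then $E$ meets $B$ exactly when the $t$-th bit of $\min B$ is 0. In that case $B\subseteq S$, and $C\cap B$ becomes $E\cap B$. Otherwise $B\cap S=\emptyset$, all states of $C\cap B$ have $t$-th bit 1, and $C\cap B$ is unchanged. In both cases the claim persists and the recorded bit is correct.

For the second statement, one query gives the set $U\cap\Diamond U$. This is the domain of $R\cap U^2$, and $R$ is an equivalence on it. Start with $C$ equal to this set and ignore the other states. ∎

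**Theorem 3.2.** *For S5, the deterministic complexity lies between $3\ell-3$ and $3\ell$. If an evaluation or a Boolean operation on events takes time $O(n)$, the problem can be decided in time $O(n\log n)$.*

*Proof.* Run Algorithm 1 for each agent, at a cost of $O(n)$ time per round. We have $R_m=R_i\cap R_j$ exactly when the three maps
$$(\mathrm{name}_i,\mathrm{name}_j),\qquad \mathrm{name}_m,\qquad(\mathrm{name}_i,\mathrm{name}_j,\mathrm{name}_m)$$
take equally many values. Sorting decides this.

For the lower bound, split $W$ into sets $W_1,W_2$ of sizes $\lceil n/2\rceil,\lfloor n/2\rfloor$. Let $R_i$ have the block $W_2$ and otherwise singletons. Let $R_j$ have the block $W_1$ and otherwise singletons. Let $R_m$ be the identity. This is a yes-instance.

The queries to $i$ must separate every two states of $W_1$. Otherwise, merging two unseparated states in $R_i$ would give a no-instance with the same answers. Likewise, the queries to $j$ separate the states of $W_2$, and those to $m$ separate the states of $W$. Their total number is at least
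$$\lceil\log\lceil n/2\rceil\rceil+\lceil\log\lfloor n/2\rfloor\rceil+\ell\ \ge\ 3\ell-3.\qquad∎$$

### 3.2. Non-Adaptive Queries

The next proof uses Lindström's linear-algebra argument for families with equal unions [Lin72].

**Theorem 3.3.** *For S5, the deterministic non-adaptive complexity is exactly $3(n-1)$.*

*Proof.* An equivalence is determined by the blocks of $n-1$ of its states, which gives the upper bound.

Suppose some agent receives only the queries $E_1,\dots,E_q$, where $q\le n-2$. There is a nonzero $v\in\mathbb R^W$ whose entries sum to zero on $W$ and on each $E_t$. The sets $A=\{\omega\mid v_\omega>0\}$ and $B=\{\omega\mid v_\omega<0\}$ are nonempty, and each $E_t$ meets both or neither.

Let $R$ have the block $A\cup B$, and let $R'$ have the blocks $A$ and $B$, all other blocks being singletons. No $E_t$ distinguishes $R$ from $R'$. But $(R,R,R)$ becomes a no-instance when that agent's entry is replaced by $R'$. ∎

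## 4. Randomized Algorithms for S5

The instances of Section 3 are easy for randomized algorithms, so we need different ones. Both lower bounds of this section come from one switching argument.

### 4.1. Hiding a Collision in a Grid

A *grid* is a set $G$ of $bh$ states divided into $b$ *columns* of $h\ge2$ states each. A *placement* $z:G\to\{1,\dots,2h\}$ assigns a *row* to every state. Let $R_z$ be the equivalence "same row". We use two sets of placements, each with the uniform distribution:

- $\mathcal Y$ consists of the placements that are injective on every column;
- $\mathcal N$ consists of those in which exactly one unordered pair of states shares both row and column.

Suppose an algorithm queries $R_z$ at $E_1,E_2,\dots$. The *type* of a row is the set of indices $t$ such that $E_t$ contains a state of that row. The type of a state is the type of its row. Thus the $t$-th answer is the set of states whose type contains $t$. We call the run *coarse* if some set of at most $h/100$ types accounts for at least 99% of the states.

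**Lemma 4.1.** *If a deterministic algorithm makes at most $b/200$ queries to $R_z$, then*
$$\Pr_{\mathcal N}[\text{it accepts}]\ \ge\ 0.9\,\Pr_{\mathcal Y}[\text{it accepts and the run is coarse}].$$

*Proof.* Take $z\in\mathcal Y$ and distinct states $x,y$ of one column. Moving $x$ to the row of $y$ yields a placement $z'\in\mathcal N$. Each $z'$ arises in $2(h+1)$ ways, since there are two choices of $x$ and $h+1$ rows unused by its column. Hence $2(h+1)|\mathcal N|=bh(h-1)|\mathcal Y|$, and so
$$2|\mathcal N|\le bh\,|\mathcal Y|.\tag{4.1}$$

Call $x$ *critical* in the run on $z$ if, for some $t$, it is the only state of $E_t$ in its row. There are at most $2h\cdot b/200=bh/100$ critical states. Call the move $(z,x,y)$ *silent* if $x$ is not critical and $x,y$ have the same type.

A silent move preserves the type of every row. The old row of $x$ loses no index, because $x$ is not critical. The new row gains none, because its type already contains every $t$ with $x\in E_t$. The algorithm therefore has the same run on $z'$ as on $z$.

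Let $r_\tau$ be the number of rows of type $\tau$. Let $n_{\gamma\tau}$ be the number of states of type $\tau$ in column $\gamma$, and let $n'_{\gamma\tau}$ count the non-critical ones among them. Give a silent move of type $\tau$ in column $\gamma$ the weight
$$\frac1{r_\tau-n_{\gamma\tau}+1}.$$
The numbers $r_\tau$ and $n_{\gamma\tau}$ are the same for $z$ and $z'$. Given $z'$ and $x$, the old row of $x$ must be one of the $r_\tau-n_{\gamma\tau}+1$ rows of type $\tau$ that column $\gamma$ does not use under $z'$. So the silent moves leading to a given $z'$ have total weight at most 2.

Now let the run on $z$ be coarse, with witnessing set $T$ of types. Summing over all columns $\gamma$ and all $\tau\in T$, and writing $a_+=\max(a,0)$, we have
$$\sum (n'_{\gamma\tau}-1)_+\ge0.97\,bh,\qquad \sum(r_\tau-n_{\gamma\tau}+1)\le b(h+|T|)\le1.01\,bh.$$
By the Cauchy–Schwarz inequality, the silent moves leaving $z$ have total weight at least
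$$\sum\frac{(n'_{\gamma\tau}-1)_+^2}{r_\tau-n_{\gamma\tau}+1}\ \ge\ \frac{(0.97\,bh)^2}{1.01\,bh}\ \ge\ 0.9\,bh.$$
Thus twice the number of accepted placements in $\mathcal N$ is at least $0.9\,bh$ times the number of accepted placements in $\mathcal Y$ with a coarse run. Together with (4.1), this proves the lemma. ∎

### 4.2. Adaptive Queries

**Theorem 4.2.** *For S5, the randomized complexity with error $1/4$ lies between $2\log n-2\log\log n-O(1)$ and $2\ell+3$.*

*Proof.* For the upper bound, learn $R_i$ and $R_j$ by Lemma 3.1, and compute $D=R_i\cap R_j$. Check that $\Diamond_mS=S$ for two independent, uniformly random unions $S$ of $D$-blocks. Also check that $\Diamond_mZ=W$ for a set $Z$ containing one state of each $D$-block. If $R_m=D$, all checks succeed. If $R_m\not\subseteq D$, each random check fails with probability at least $1/2$. If $R_m\subsetneq D$, the last check fails.

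For the lower bound, let $n$ be large and consider an algorithm making at most $2\log n$ queries. Put $b=\lceil400\log n\rceil$ and $h=\lfloor n/(2b)\rfloor$. Take two disjoint grids $G_1,G_2\subseteq W$ with placements $z_1,z_2$, and define the input as follows.

- On $G_1$, the relation $R_i$ is $R_{z_1}$ and $R_j$ is "same column".
- On $G_2$, the relation $R_j$ is $R_{z_2}$ and $R_i$ is "same column".
- The remaining states are singleton blocks, and $R_m$ is the identity.

This is a yes-instance exactly when $z_1,z_2\in\mathcal Y$. Draw them independently from $\mathcal Y$.

Once the coins and $z_2$ are fixed, we have a deterministic algorithm on $z_1$, which queries $R_{z_1}$ only when agent $i$ is queried. A run with at most $\log(h/100)$ such queries is coarse. Applying Lemma 4.1 and averaging gives
$$\Pr[\text{accept, with at most }\log(h/100)\text{ queries to }i]\le\frac{1/4}{0.9}=\frac5{18}.$$
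The same holds for $j$. Since $3/4>2\cdot5/18$, some run makes more than $\log(h/100)$ queries to each of the two agents. ∎

### 4.3. Non-Adaptive Queries

An event chosen in advance is informative only about blocks of a matching size. We exploit this by averaging over scales, as in the lower bounds for witness finding [KRW17].

**Theorem 4.3.** *For S5, the randomized non-adaptive complexity is $\Theta(\log^2n)$.*

*Proof.* For each $s=1,\dots,\ell+1$, ask every agent about $30\ell$ random events, each containing every state independently with probability $2^{-s}$. Let $A,B$ be distinct blocks of one agent, with $|A|\ge|B|$. Choose $s$ with $1/4<2^{-s}|A|\le1/2$. An event of this density meets $A$ and misses $B$ with probability at least $(1-e^{-1/4})/2>1/10$. So the answers fail to separate $A$ from $B$ with probability at most $n^{-4}$. By a union bound, all three partitions are recovered with probability at least $3/4$.

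For the lower bound, let $n$ be large and suppose the cost is $q\le\log^2n$. Fix a set $G$ of $N$ states, where $N$ is the largest power of two with $N\le n$. Let $h$ range over the $\Omega(\log n)$ powers of two in $[N^{1/2},N^{3/4}]$. For each $h$, make $G$ a grid with $b=N/h\ge200q$ columns, and define the input on it as on $G_1$ above.

Fix the coins and draw $z$ from $\mathcal Y$. For a query $E\subseteq G$, put $\lambda=|E|/(2h)$. A given row contains a state of $E$ with probability $p\le\lambda$. The columns are independent, so also $1-p\le e^{-\lambda}\le1/\lambda$. The entropy of this bit is at most
$$2\sqrt{p(1-p)}\le2\sqrt{\min(\lambda,1/\lambda)}.$$
Summed over all $h$, these bounds total less than 14. Hence, if $H_h$ is the entropy of the type of a row, then $\sum_hH_h\le14q$. We can therefore fix an $h$ for which the average of $H_h$ over the coins is $O(q/\log n)$.

For fixed coins, all rows have the same distribution of types. Let $T$ be the set of types of probability at least $100/h$, so that $|T|\le h/100$. The type of a row lies outside $T$ with probability at most $H_h/\log(h/100)$. There are $2h$ rows, each with at most $b$ states. By Markov's inequality, the run fails to be coarse with probability at most $200H_h/\log(h/100)$.

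Averaged over the coins, this probability is $O(q/\log^2n)$. If it were at most $1/4$, Lemma 4.1 would give acceptance probability at least $0.9\,(3/4-1/4)>1/4$ on $\mathcal N$. Hence $q=\Omega(\log^2n)$. ∎

The grids of this section have large blocks, which most logics do not allow. The next section gives a lower bound that needs only frames with three states and their unions.

## 5. Detecting a Fixed Point of a Permutation

We hide a fixed point among cycles of lengths 2 and 3. Cycles of length 2 alone would not do: for an involution $\pi$, the parity of $|A\cap\pi(A)|$ is that of the number of fixed points in $A$.

Let $a_s$ be the number of permutations of $s$ points whose cycles all have length 2 or 3. For $s\ge2$ we have $a_s>0$, and we put $\beta_s=s\,a_{s-1}/a_s$.

**Lemma 5.1.** *For all large $s$, we have $s^{1/3}/5\le\beta_s\le26\,s^{1/3}$. Consequently there is a constant $\kappa$ with $\beta_s\ge s^{1/3}/5-\kappa$ for all $s\ge2$.*

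*Proof.* Counting by cycle type gives
$$\frac{a_s}{s!}=\sum_{2u+3v=s}w(u,v),\qquad w(u,v)=\frac1{2^u\,u!\,3^v\,v!},$$
where we set $w=0$ if an argument is negative. The maps $(u,v)\mapsto(u+1,v-1)$ and $(u,v)\mapsto(u-2,v+1)$ are injective and lower $2u+3v$ by one. Therefore
$$\frac{2a_{s-1}}{(s-1)!}\ge\sum_{2u+3v=s}w(u,v)\left(\frac{3v}{2(u+1)}+\frac{4u(u-1)}{3(v+1)}\right).$$
If $u\le s^{2/3}$, the first fraction is at least $(1/2-o(1))s^{1/3}$. Otherwise the second is at least $(4-o(1))s^{1/3}$. This proves the lower bound.

Counting the permutations in which a given point lies on a 3-cycle shows that $a_s\ge(s-1)(s-2)a_{s-3}$. Equivalently, $\beta_s\beta_{s-1}\beta_{s-2}\le s$. The upper bound now follows from the lower bound. ∎

**Theorem 5.2.** *Let $\pi$ be a hidden permutation of $N$ points, and let a query $A$ return $\pi(A)$ and $\pi^{-1}(A)$. A randomized algorithm that decides whether $\pi$ has a fixed point makes $\Omega(\log N)$ queries.*

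*Proof.* A constant number of repetitions reduces the error to $1/1000$. It suffices to show that this error cannot be achieved with $q\le\frac14\log N$ queries when $N$ is large. Say that the algorithm *accepts* if it reports no fixed point, and fix its coins.

Let $\mathcal Y$ be uniform on the $a_N$ permutations with all cycles of length 2 or 3. Let $\mathcal N$ be uniform on the $Na_{N-1}$ permutations with one fixed point and all other cycles of length 2 or 3.

*A stronger oracle.* In reply to $A$, disclose every cycle that meets both $A$ and its complement. This determines $\pi(A)$ and $\pi^{-1}(A)$. After $t$ queries, membership in the queried sets divides the undisclosed points into at most $2^t$ nonempty *classes*.

A permutation is consistent with the transcript exactly when it contains the disclosed cycles and maps each class to itself. So under $\mathcal Y$, given the transcript, the restrictions of $\pi$ to the classes are independent and uniform. Moreover, if a transcript $\sigma$ is possible under $\mathcal Y$ and has class sizes $s_1,\dots,s_p$, then choosing the class of the fixed point gives
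$$\frac{\Pr_{\mathcal N}[\sigma]}{\Pr_{\mathcal Y}[\sigma]}=\frac{\beta_{s_1}+\dots+\beta_{s_p}}{\beta_N}.\tag{5.1}$$

*A potential.* We show that under $\mathcal Y$ the quantity $\Phi=\sum_k s_k^{1/3}$ rarely falls much below its initial value $N^{1/3}$.

The next query cuts a class of size $s$ into two parts. Consider a part of size $a$, and let $X$ be the number of points on cycles contained in it. Thus $X$ is the size of a new class. Condition on the cycle type of $\pi$ on the old class. By symmetry, we may then regard the cycles as fixed and the part as a uniformly random $a$-subset.

A cycle of length $d\le3$ lies in the part with probability
$$\frac{a(a-1)\cdots(a-d+1)}{s(s-1)\cdots(s-d+1)}\ \ge\ \frac{(a-2)_+^3}{s^3}.$$
For two disjoint cycles, these events have non-positive covariance. Hence $\mu=\mathbb EX\ge(a-2)_+^3/s^2$ and $\operatorname{Var}X\le3\mu$. For $0\le X<\mu$ we have $\mu^{1/3}-X^{1/3}\le(\mu-X)/\mu^{2/3}$. It follows that
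$$\mathbb E\,(\mu^{1/3}-X^{1/3})_+\le\min\bigl(\mu^{1/3},\sqrt3\,\mu^{-1/6}\bigr)\le2.$$

The values of $\mu^{1/3}$ for the two parts add up to at least $(s-4)/s^{2/3}\ge s^{1/3}-4$. So the positive part of this class's loss in $\Phi$ has expectation at most 8. Summing over classes and queries, the final potential satisfies
$$\mathbb E\,(N^{1/3}-\Phi)_+\le8\cdot2^q\le8N^{1/4}.$$

*Conclusion.* With probability $1-O(N^{-1/12})$ under $\mathcal Y$, we end with $\Phi\ge N^{1/3}/2$. By Lemma 5.1, the ratio (5.1) is then at least
$$\frac{N^{1/3}/10-\kappa N^{1/4}}{26N^{1/3}}\ge\frac1{300}.$$
Thus $\Pr_{\mathcal N}[\text{accept}]\ge(\Pr_{\mathcal Y}[\text{accept}]-o(1))/300$. Averaging over the coins contradicts the error bound $1/1000$. ∎

## 6. A Dichotomy for Knowledge and Belief

An *upset* of a frame is a set closed under taking successors. A *bounded morphism* from $R$ to $R'$ is a map $\varphi$ with $\varphi(R(\omega))=R'(\varphi(\omega))$ for all $\omega$. A *modal class* is a class of finite frames closed under restriction to nonempty upsets, images under bounded morphisms, and finite disjoint unions. The finite frames of any normal modal logic form a modal class [CZ97].

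In a transitive frame, $\omega'$ is a *strict successor* of $\omega$ if $\omega$ sees $\omega'$ but not conversely. We then call $\omega$ a *strict predecessor* of $\omega'$. A strict successor is *immediate* if no state lies strictly between the two. A *chain* is a sequence in which each state is a strict successor of the previous one.

Two states are in the same *cluster* if they are equal or see each other. A state or cluster is *final* if it has no strict successor. It is *inner* if it has both a strict successor and a strict predecessor. In a serial transitive frame, final states are reflexive and every state sees one.

**Definition 6.1.** A class of serial transitive frames is *tame* if there is a constant $c$ such that, in each of its frames:

- **(T1)** every set $R(\omega)$ meets at most $c$ clusters;
- **(T2)** every inner cluster has at most $c$ states;
- **(T3)** every non-final state sees a final cluster with at most $c$ states.

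The S5 frames are tame with $c=1$. Condition (T3) allows a non-final state to see arbitrarily large final clusters, provided it also sees a small one.

**Theorem 6.2.** *Let $\mathcal C$ be a modal class of serial transitive frames, one of which has a state with at least two successors. If $\mathcal C$ is tame, the deterministic and randomized complexities of Problem 2.1 are both $\Theta(\log n)$. Otherwise both are $\Theta(n)$.*

Since $3n$ queries always suffice, the theorem follows from Lemmas 6.3, 6.4 and 6.5 below. Their proofs use three operations that preserve membership in $\mathcal C$.

- *Shrinking* a cluster to any smaller positive size is a bounded morphism.
- *Collapsing* a nonempty upset to one reflexive state is a bounded morphism, by seriality.
- *Gluing:* a frame covered by upsets that belong to $\mathcal C$ is an image of their disjoint union, so it belongs to $\mathcal C$.

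### 6.1. The Logarithmic Bounds

**Lemma 6.3.** *A relation from a tame class can be determined by a deterministic algorithm with $O(c^4\log n)$ queries.*

*Proof.* Find $S=\{\omega\mid |R(\omega)|\le c\}$ by Lemma 2.4, and put $B=W\setminus\Diamond S$. A state in a final cluster with more than $c$ states sees nothing in $S$. Every other state sees a final cluster with at most $c$ states, by (T3) or because it lies in one, and such a cluster is contained in $S$. So $B$ is the union of the large final clusters. Learn these clusters by Lemma 3.1.

Let $U$ consist of $W\setminus B$ and one state from each cluster in $B$. States of one cluster have the same successors and predecessors, so it remains to learn $R\cap U^2$. By (T1) and (T2), every state has at most $c^2$ strict successors in $U$.

Use Lemma 2.4 to find $S'=\{\omega\in U\mid |R(\omega)\cap U|\le c^2\}$, along with the successors in $U$ of its members. Put $V=U\setminus S'$. If $\omega'\in U$ is a strict successor of some $\omega$, then all of $R(\omega')$ consists of strict successors of $\omega$, and so $\omega'\in S'$. Hence $R\cap V^2$ is symmetric and transitive, and Lemma 3.1 determines it.

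Finally, let $\omega\in V$. A non-strict successor of $\omega$ has the same successors as $\omega$, so it is not in $S'$. Thus $|R(\omega)\cap S'|\le c^2$, and one more application of Lemma 2.4 determines $R\cap(V\times S')$. ∎

**Lemma 6.4.** *Under the hypotheses of Theorem 6.2, every randomized algorithm makes $\Omega(\log n)$ queries.*

*Proof.* We first find a frame $F\in\mathcal C$ on three states $\rho,x,t$, in which $t$ sees only itself and one of the following holds:

- (a) $\rho$ sees exactly $\rho$ and $x$, and $x$ sees only itself;
- (b) $\{\rho,x\}$ is a final cluster;
- (c) $\rho$ sees exactly $x$ and $t$, and $\{x,t\}$ is an upset.

If some frame has a reflexive non-final state, restrict to the upset it generates, shrink its cluster and collapse its strict successors. Adding an isolated reflexive state $t$ gives (a). If some frame has a final cluster with at least two states, we similarly get (b). Otherwise all clusters are singletons, and a state $\rho$ with two successors is non-final and irreflexive. Restrict to the upset it generates, choose an immediate successor $x$, and collapse $R(\rho)\setminus\{x\}$ to $t$. This gives (c).

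Let $N=\lfloor(n-1)/2\rfloor$. Take states $\rho_1,\dots,\rho_N,x_1,\dots,x_N,t$, and an isolated reflexive state if $n$ is even. For a permutation $\pi$, let $R_\pi$ be the union of copies of $F$ on the triples $(\rho_u,x_{\pi(u)},t)$. It belongs to $\mathcal C$ by gluing.

Let $R_0$ result from $R_\pi$ by deleting all pairs between a state $\rho_u$ and a state $x_v$, in either direction. It does not depend on $\pi$. It also belongs to $\mathcal C$ by gluing. Indeed, each of its upsets $\{\rho_u,t\}$ and $\{x_u,t\}$ is a pair of isolated reflexive states in cases (a) and (b), and is an image or an upset of $F$ in case (c).

Now $R_\pi\cap R_{\mathrm{id}}=R_0$ exactly when $\pi$ has no fixed point. A query to $R_\pi$ can be answered from one image and one preimage under $\pi$. Theorem 5.2 completes the proof. ∎

### 6.2. The Linear Bound

**Lemma 6.5.** *If a modal class of serial transitive frames is not tame, every randomized algorithm makes at least $(n-2)/4$ queries.*

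*Proof.* Assume $n\ge3$. One of the three conditions fails for every $c$. In each case we produce at least $n-2$ relations as required by Lemma 2.2. We write $C_k$ for a cluster of $k$ reflexive states. An expression such as $\rho\to C_k\to t$ lists the clusters of a frame, each of which sees all later ones.

**Case 1: (T3) fails for every $c$.** Given $k$, take a non-final state that sees only final clusters with more than $k$ states. Passing to a successor if necessary, we get such a state $\rho$ whose strict successors are all final. Restrict to the upset generated by $\rho$, shrink its cluster to one state, and map each final cluster onto the same $C_k$. This shows that $\mathcal C$ contains a frame $\rho\to C_k$, and hence $C_k$, for every $k$.

Let $R=C_n$. Let $R^{(\omega)}$ be a copy of $\rho\to C_{n-1}$ with $\rho=\omega$. If $E$ contains a state other than $\omega$, then $\Diamond E=W$ in both. So only $\{\omega\}$ distinguishes them.

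**Case 2: (T2) fails for every $c$.** Take an inner cluster $C$ with more than $k$ states, and a state $\rho$ of which its members are immediate successors. Restrict to the upset generated by $\rho$. The strict successors of $\rho$ outside $C$ form an upset, which contains a successor of $C$. Collapse it to $t$ and shrink the other two clusters. Thus $\mathcal C$ contains frames $\rho\to C_k\to t$ and $C_k\to t$ for every $k$.

Let $R$ be $C_{n-1}\to t$. For $\omega\ne t$, let $R^{(\omega)}$ be $\rho\to C_{n-2}\to t$ with $\rho=\omega$. If $t\in E$, both give $\Diamond E=W$. If $t\notin E$ and $E\not\subseteq\{\omega\}$, both give $W\setminus\{t\}$. Again only $\{\omega\}$ distinguishes them.

If (T1) fails for every $c$, shrink all clusters to singletons. Then either the number of immediate successors of a state or the length of chains is unbounded. These are the remaining cases.

**Case 3: the number of immediate successors is unbounded.** Take $\rho$ with at least $n-1$ immediate successors, including $x_1,\dots,x_{n-2}$, and restrict to the upset it generates. Its other strict successors form a nonempty upset. Collapse this upset to $t$, and call the resulting relation $R$.

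Let $R^{(s)}=R\setminus\{(\rho,x_s)\}$. This frame is covered by the upsets $\{x_s,t\}$ and $W\setminus\{x_s\}$. The first is an upset of $R$, and the second results from $R$ by collapsing $\{x_s,t\}$. So $R^{(s)}\in\mathcal C$. An event $E$ distinguishes it from $R$ only if $E\cap R(\rho)=\{x_s\}$.

**Case 4: the length of chains is unbounded.** We first show that $\mathcal C$ contains a frame whose $n$ states form a single chain.

Suppose some frame has a chain $x_1,\dots,x_n$ of reflexive states. Send $\omega$ to the least $s$ such that $\omega$ sees $x_s$, and to $n$ if there is none. By transitivity and seriality, this is a bounded morphism onto $(\{1,\dots,n\},\le)$.

Otherwise, let $\delta(\omega)<n$ be the largest number of reflexive states on a chain starting at $\omega$. Along a chain, $\delta$ never increases, and it drops after each reflexive state. A long enough chain therefore has consecutive states $y_1,\dots,y_n$ with equal $\delta$. Restrict to the upset generated by $y_1$, and let $U$ be the set of states seen by some reflexive state. Then $U$ is an upset, it contains all reflexive states, and every state sees into it.

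For $s<n$, the state $y_s$ is irreflexive. It lies outside $U$, since a reflexive $u$ seeing $y_s$ would give $\delta(y_1)\ge\delta(u)>\delta(y_s)$. Now send $U$ to 0, and send each $\omega\notin U$ to the largest number of states on a chain that starts at $\omega$ and avoids $U$. This is a bounded morphism onto $\{0,\dots,p\}$, for some $p\ge n-1$, where 0 sees itself and each other number sees exactly the smaller ones. Restrict to $\{0,\dots,n-1\}$.

Let $R$ be the chain obtained in either way. Let $R^{(s)}$ be its copy with the $s$-th and $(s+1)$-th states exchanged. In a chain, $\Diamond E$ is the set of states that see the last state of $E$. So $E$ distinguishes $R^{(s)}$ from $R$ only if its last state is one of the two exchanged. For a given $E$, this happens for at most two values of $s$. ∎

### 6.3. Consequences

**Corollary 6.6.** *A modal class of preorders has complexity $\Theta(n)$ if and only if it contains, for arbitrarily large $k$, the frames of one of these five families:*

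1. *the chain of $k$ states;*
2. *a root below $k$ incomparable final states;*
3. *a root below $k$ incomparable states, all below one final state;*
4. *$\rho\to C_k$;*
5. *$\rho\to C_k\to t$.*

*Otherwise its complexity is $O(\log n)$.*

*Proof.* Each family violates tameness, so Lemma 6.5 applies. Conversely, suppose the class is not tame. Cases 1, 2 and 4 above produce families 4, 5 and 1. In Case 3, either at least half of the $x_s$ see $t$, or at least half do not. Collapsing the others together with $t$ produces family 3 or family 2. Tame classes are covered by Lemma 6.3. ∎

**Corollary 6.7.** *Among the fifteen logics generated by the axioms D, T, B, 4 and 5, the logics S5 and KB5 have complexity $\Theta(\log n)$. The other thirteen have complexity $\Theta(n)$. Both statements hold with and without randomness.*

*Proof.* The KB5 frames are symmetric and transitive and include the S5 frames, so Lemma 3.1 and Theorem 4.2 apply. Each of the other thirteen logics is contained in KD45, S4 or KTB. The first is covered by Proposition 2.3, and the second by Corollary 6.6. For KTB, let $R=W^2$ and obtain $R^{(\omega)}$ by deleting the two pairs between $\omega$ and $\omega+1$. Only $\{\omega\}$ and $\{\omega+1\}$ distinguish these relations, so Lemma 2.2 applies. ∎

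**Remark 6.8.** The dichotomy does not extend to all modal classes. Consider the acyclic frames in which every state with $d\ge2$ successors starts a path of length at least $d^3$. They form a modal class, because bounded morphisms preserve the length of the longest path from a state and do not increase its number of successors. On $n$ states, each state has at most $n^{1/3}$ successors, so Lemma 2.4 gives the upper bound $O(n^{2/3}\log n)$. On the other hand, let a root see the start of a long path and $\Theta(n^{1/3})$ further states without successors. Deleting one of the latter edges at a time gives the lower bound $\Omega(n^{1/3})$, by Lemma 2.2.

## 7. Concluding Remarks and Related Work

The closest earlier work is [QPRV22], which introduced the decision problem and the test on join-irreducible events. We have shown that this test is exactly optimal among deterministic algorithms for KD45, and within three queries of the best fixed list for S5. On tame classes it can be improved exponentially. We have not determined the second-order term in Theorem 4.2, and our proof of the leading constant 2 uses the error bound $1/4$.

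A query to $\Diamond$ is a Boolean matrix–vector product, known in symbolic verification as a predecessor operation. Chatterjee, Dvořák, Henzinger and Loitzenbauer [CDHL18] proved linear lower bounds in this model for strongly connected components, diameter and other problems on general graphs. Their constructions also use the fact that, in a chain, the answer depends on the last queried state. Their method is reduction from set disjointness. A reduction that charges $O(n)$ bits per query cannot give Lemma 6.4, because two parties holding matchings can test them for a common edge with $O(n)$ bits [HW07]. Auza and Lee [AL21] found spanning forests with $O(\log^4 n)$ randomized queries of this kind. Their result already yields a polylogarithmic randomized upper bound for S5, which Theorems 3.2 and 4.2 replace with tight bounds.

Learning a partition has also been studied with same-block queries and with queries that count the blocks meeting a set [CL24, BMS25]. Those answers have $O(\log n)$ bits, so learning a general partition takes at least linearly many of them.

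The frame reductions of Section 6 are of the kind used to classify the five pretabular extensions of S4 [Mak75, EM77]. Families 1–3 of Corollary 6.6 occur in that classification too. Its other two families, $C_k$ and $C_k\to t$, are tame. They become hard when one state is placed below the cluster.
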